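\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Plog}{\mathit{P}^{\mathit{NP}(\log(n))}}
\newcommand{\FPlog}{\mathit{FP}^{\mathit{NP}(\log(n))}}
\newcommand{\MRCDP}{\mathcal{MRCDP}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\fin}{\hfill$\Box$}

\title{From Oracle Answers to Causes for Database Queries:\\
A Short Proof of the Complexity of Responsibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertossi and Salimi showed that, for a fixed boolean conjunctive query, the
responsibility of a tuple can be computed in $\FPlog$, that most responsible
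causes can be recognized in $\Plog$, and that there are queries for which these
problems are complete for their classes. In this work we give a short proof of
these results. Both lower bounds come from a single graph, which has one block
for each sequence of answers that an oracle machine might receive. No complete
problem for either class is assumed, and the only external result we use is the
NP-completeness of satisfiability. The lower bounds hold for one three-atom query
without built-ins, with all tuples endogenous.
\end{abstract}

\section{Introduction}

A query may be true in a database for many reasons at once, and a user who is
surprised by it will want to know which tuples matter most. Meliou et
al.~\cite{MGMS} made this precise by bringing to databases the notions of
\emph{actual cause}~\cite{HP} and \emph{responsibility}~\cite{CH}. A tuple is a
cause if the truth of the query depends on it once some other tuples have been
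deleted. The fewer deletions are needed, the higher its responsibility.

Bertossi and Salimi~\cite[Theorems 2 and 3]{BS} determined the data complexity of
the two resulting tasks. Computing responsibilities is $\FPlog$-complete, and
deciding whether a tuple is a \emph{most responsible cause} is $\Plog$-complete.
Here membership holds for every boolean conjunctive query, and hardness for
suitable ones. Their first proof passes through hitting-sets and vertex covers
with a prescribed vertex, and ends at Krentel's theorem on the size of a maximum
clique~\cite{Krentel}. Their second proof passes through database repairs, and
ends at a theorem of Lopatenko and Bertossi on consistent query
answering~\cite[Theorem 4]{LB}. That theorem uses gadgets that test the exact
value of an independence number, and rests on another theorem of Krentel, about
clique size modulo a given integer.

For the second result, one can avoid repairs by appealing to the
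$\Plog$-completeness of deciding whether a vertex lies in a minimum vertex cover.
The difficulty then moves to that theorem. Hemaspaandra, Spakowski and
Vogel~\cite{HSV} obtain it from the problem of comparing two vertex cover numbers,
whose hardness builds on work of Wagner~\cite{Wagner}. De
Haan~\cite[Lemma 25]{deHaan} starts from a parity problem already known to be
complete. The work closest to ours is that of Creignou, Pichler and
Woltran~\cite[Secs.~3 and 4]{CPW}, who start, as we do, from an oracle machine.
They reach independent sets after three intermediate problems, on maximal outputs
of nondeterministic machines, lexicographically maximal models, and models of
maximum cardinality.

We go from the machine to a graph in one step. A machine that makes
logarithmically many oracle calls has only polynomially many possible sequences
of answers, so a reduction can run it on all of them. We build a block of
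vertices for each sequence, in such a way that the correct sequence has the block
with the largest independent set. With this graph we prove the following, in data
complexity:

\begin{enumerate}
\item For every boolean conjunctive query, computing responsibilities is in
$\FPlog$, and deciding most responsible causes is in $\Plog$.
\item For the query $\exists y \exists z\,(S(y) \wedge R(y,z) \wedge S(z))$, the
first problem is $\FPlog$-complete under metric reductions, and the second is
$\Plog$-complete under many-one reductions. This holds even when all tuples are
endogenous.
\end{enumerate}

The results are those of~\cite{BS}, and the ingredients of the proof are also
known. The correct answers of an oracle form the largest sequence whose positive
answers are all right; this observation is Krentel's~\cite{Krentel}. The graph of
a formula is Karp's~\cite{Karp}, up to complementation. Replicating it, so that
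clauses outweigh some additional vertices, is done in~\cite[Lemma 4.2]{CPW}.
Joining two graphs completely, with a marked vertex that reveals which one wins,
is the idea behind the reduction in~\cite{HSV}. The encoding of graphs as
databases is the one in~\cite[Sec.~3.1]{FGIM}; padded versions appear
in~\cite{LB,BS}. Our contribution is to combine these ideas with one block per
answer sequence. This removes the intermediate problems, and gives both lower
bounds together.

Section~\ref{sec:prel} contains the definitions. Section~\ref{sec:covers} obtains
most responsible causes from vertex covers, and Section~\ref{sec:oracle} obtains
vertex covers from oracle computations. Section~\ref{sec:results} proves the two
theorems, and Section~\ref{sec:disc} closes with some comments on the proof.

\section{Preliminaries}\label{sec:prel}

A database instance $D$ is a finite set of ground atoms, called \emph{tuples}. A
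\emph{boolean conjunctive query} (BCQ) is an existentially closed conjunction of
atoms, in which we allow constants and inequalities. The query $\Q$ is always
fixed, so $D \models \Q$ can be checked in polynomial time.

Graphs are finite, undirected and without loops. A set of vertices is a
\emph{vertex cover} if it meets every edge, and is \emph{independent} if it
contains no edge. We write $\tau(G)$ for the minimum size of a vertex cover of
$G$, and $\alpha(G)$ for the maximum size of an independent set. The minimum
vertex covers are the complements of the maximum independent sets.

\subsection{Causality and responsibility}

We follow~\cite{MGMS,BS}. An instance comes with a partition $D = D^n \cup D^x$
into \emph{endogenous} and \emph{exogenous} tuples. A \emph{contingency set} for
$t \in D^n$ is a set $\Gamma \subseteq D^n$ such that
\[
D \sm \Gamma \models \Q \qquad \mbox{and} \qquad
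D \sm (\Gamma \cup \{t\}) \not\models \Q .
\]
If there is one, $t$ is an \emph{actual cause} for $\Q$, and its
\emph{responsibility} is $\rho_D(t) = 1/(|\Gamma|+1)$, with $\Gamma$ as small as
possible. Otherwise, $\rho_D(t) = 0$.

\begin{definition}
A tuple $t \in D^n$ is a \emph{most responsible cause} for $\Q$ if
$0 < \rho_D(t) = \max_{t' \in D^n} \rho_D(t')$. The \emph{most responsible cause
decision problem}, $\MRCDP(\Q)$, is the set of pairs $(D,t)$ for which this
holds. \fin
\end{definition}

All our lower bounds use the query
\[
\Q_0\!: \quad \exists y \exists z\,(S(y) \wedge R(y,z) \wedge S(z)).
\]

\begin{example}\label{ex:star}
Let $D = D^n$ consist of $S(c)$, and of $S(a_i)$ and $R(c,a_i)$ for $i=1,2,3$.
Deleting $S(c)$ makes $\Q_0$ false, so $\rho_D(S(c)) = 1$. A contingency set for
$S(a_1)$ cannot contain $S(c)$, and hence must contain $S(a_i)$ or $R(c,a_i)$ for
both $i=2$ and $i=3$. The set $\{S(a_2),S(a_3)\}$ is one, so
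$\rho_D(S(a_1)) = \frac13$. \fin
\end{example}

\subsection{Complexity classes}

The classes $\Plog$ and $\FPlog$ consist of the languages and the functions,
respectively, that a deterministic machine computes in polynomial time with
$O(\log n)$ adaptive calls to an NP oracle. Satisfiability of formulas in
conjunctive normal form (CNF) is NP-complete under polynomial-time many-one
reductions~\cite{Cook,Karp}. We may therefore assume that each call asks whether
a CNF formula is satisfiable.

Hardness for languages refers to polynomial-time many-one reductions. For
functions it refers to \emph{metric reductions}~\cite{Krentel}: $f$ reduces to
$g$ if $f(x) = h_2(x, g(h_1(x)))$ for all $x$, with $h_1$ and $h_2$ computable in
polynomial time.

\section{Most Responsible Causes From Vertex Covers}\label{sec:covers}

In this section we represent a graph $G$ by an instance $D_G$. It has a tuple
$S(u)$ for each vertex $u$, and a tuple $R(u,u')$ for each edge $\{u,u'\}$, with
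the endpoints in an arbitrary order. All tuples are endogenous, and the query is
$\Q_0$.

\begin{lemma}\label{lem:rep}
Let $G$ be a graph with at least one edge, and $v$ a vertex of $G$. The highest
responsibility in $D_G$ is $1/\tau(G)$, and $S(v)$ attains it iff $v$ belongs to
some minimum vertex cover of $G$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a contingency set for a tuple $t$, and let $C$ be the set of
first arguments of the tuples in $\Gamma \cup \{t\}$. For each
$R(u,u') \in D_G$, the set $\Gamma \cup \{t\}$ contains one of $S(u)$, $R(u,u')$,
$S(u')$. So $C$ is a vertex cover, and
\[
|\Gamma| + 1 \ \geq \ |C| \ \geq \ \tau(G).
\]
Hence no responsibility exceeds $1/\tau(G)$. Moreover, if $t = S(v)$ and
$|\Gamma|+1 = \tau(G)$, then $C$ is a minimum vertex cover containing $v$.

Conversely, let $C$ be a minimum vertex cover and $v \in C$. Deleting the tuples
$S(u)$ with $u \in C$ makes $\Q_0$ false. Deleting only those with
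$u \in C \sm \{v\}$ does not, because $C \sm \{v\}$ misses an edge. The latter
tuples thus form a contingency set for $S(v)$ of size $\tau(G)-1$. Since $G$ has
an edge, its minimum vertex covers are non-empty, and $1/\tau(G)$ is attained.
\end{proof}

\begin{remark}
For an arbitrary vertex $v$, the inverse of the responsibility of $S(v)$ need not
be the least size of a vertex cover containing $v$. In Example~\ref{ex:star},
$\{c,a_1\}$ is a cover, whereas $\rho_D(S(a_1)) = \frac13$. These two quantities
are identified in~\cite[Sec.~6]{BS}; the proofs below do not need that step. \fin
\end{remark}

\section{Vertex Covers From Oracle Computations}\label{sec:oracle}

In this section we build the graph. Fix a polynomial-time machine $M$ that makes
logarithmically many calls to a satisfiability oracle, and consider an input $x$.
We may assume that, \emph{whatever answers it receives}, $M$ halts in polynomial
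time after exactly $\ell \geq 1$ calls, where $\ell = O(\log |x|)$. To achieve
this, stop any run that is about to exceed the bounds on time or on calls, and
add dummy calls at the end.

Let $N = 2^\ell$, which is polynomial in $|x|$. We read a sequence of $\ell$
answers as a binary number $w \in \{0,\ldots,N-1\}$, with $1$ for ``satisfiable''
and the first answer as the most significant bit. \emph{Run $w$} is the
computation of $M$ on $x$ when it receives these answers, right or wrong. It can
be simulated without an oracle. We denote by $w^*$ the sequence of correct
answers.

Let $\varphi_w$ be the conjunction of the formulas that receive answer $1$ in run
$w$, with their variables renamed apart. By appending unit clauses on fresh
variables, we give all the $\varphi_w$ the same number $m \geq 1$ of clauses.
Thus $\varphi_w$ is satisfiable iff all the positive answers in run $w$ are
right.

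Let $K_w$ be the usual graph of $\varphi_w$. Its vertices are the occurrences of
literals, and two of them are adjacent if they are in the same clause or are
complementary. An independent set picks at most one literal from each clause,
without a contradiction. Therefore,
\begin{equation}\label{eq:karp}
\alpha(K_w) \leq m, \quad \mbox{with equality iff $\varphi_w$ is satisfiable.}
\end{equation}

\begin{definition}
The \emph{block} $H_w$ is the disjoint union of $N$ copies of $K_w$ and $w$
isolated vertices. In particular, $\alpha(H_w) = N\alpha(K_w) + w$. \fin
\end{definition}

The isolated vertices favor large values of $w$, but all of them together are
worth less than one lost clause.

\begin{lemma}\label{lem:win}
$\alpha(H_{w^*}) = Nm + w^*$, and $\alpha(H_w) < Nm + w^*$ for every
$w \neq w^*$.
\end{lemma}

\begin{proof}
The formula $\varphi_{w^*}$ is satisfiable, so (\ref{eq:karp}) gives the
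equality. If $w < w^*$, then $\alpha(H_w) \leq Nm + w < Nm + w^*$.

If $w > w^*$, consider the first bit where they differ. It is $1$ in $w$ and $0$
in $w^*$. The two runs agree up to that call, so they ask about the same formula,
which is unsatisfiable. Hence $\varphi_w$ is unsatisfiable, and
$\alpha(H_w) \leq N(m-1) + w < Nm$.
\end{proof}

We now make the blocks compete, and add a vertex that tells whether the winner is
in a given set.

\begin{definition}
For $A \subseteq \{0,\ldots,N-1\}$, the graph $G_A$ consists of:
\begin{enumerate}[(a)]
\item disjoint copies of the blocks $H_0,\ldots,H_{N-1}$, together with all edges
between vertices of different blocks; and
\item one more vertex $v$, adjacent exactly to the vertices of the blocks $H_w$
with $w \in A$.
\end{enumerate}
We denote its set of vertices by $V$. \fin
\end{definition}

The graph $G_A$ can be built from $x$ and $A$ in polynomial time. It has an edge,
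because $H_0$ and $H_1$ are non-empty: $\varphi_0$ consists of $m$ unit clauses,
and $H_1$ has an isolated vertex.

\begin{proposition}\label{pro:graph}
The vertex $v$ belongs to some minimum vertex cover of $G_A$ iff $w^* \in A$. In
that case, $\tau(G_A) = |V| - Nm - w^*$.
\end{proposition}

\begin{proof}
Put $a = Nm + w^*$. An independent set meets at most one block. So, by
Lemma~\ref{lem:win}, the largest independent sets that avoid $v$ have size $a$,
and they all lie in $H_{w^*}$.

If $w^* \notin A$, then $v$ can be added to such a set. Hence every maximum
independent set contains $v$, and no minimum vertex cover does.

If $w^* \in A$, an independent set that contains $v$ avoids $H_{w^*}$, and so has
at most $1 + (a-1) = a$ vertices. Hence $\alpha(G_A) = a$, and some maximum
independent set avoids $v$. Its complement is a minimum vertex cover that
contains $v$ and has size $|V| - a$.
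\end{proof}

\begin{example}\label{ex:one}
Suppose $M$ makes a single call, about a formula $\psi$ with two clauses, so that
$N = m = 2$. The block $H_0$ consists of four isolated vertices. If $\psi$ is
$p \wedge \neg p$, then $H_1$ consists of two disjoint edges and an isolated
vertex, and $H_0$ wins by $4$ to $3$. If $\psi$ is $p \wedge p'$, then $H_1$
consists of five isolated vertices, and wins by $5$ to $4$. \fin
\end{example}

\section{Complexity Results}\label{sec:results}

We can now prove Theorems 2 and 3 of~\cite{BS}. The two lower bounds use the same
construction, with different choices of $A$.

\begin{theorem}\label{thm:resp}\leavevmode
\begin{enumerate}[(a)]
\item For each fixed BCQ $\Q$, the function $(D,t) \mapsto \rho_D(t)$ is in
$\FPlog$.
\item For $\Q_0$, this function is $\FPlog$-complete, even on instances without
exogenous tuples.
\end{enumerate}
\end{theorem}

\begin{proof}
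(a) Given $D$, a non-empty $T \subseteq D^n$ and an integer $k$, it is in NP to
decide whether some tuple in $T$ has a contingency set of size at most $k$: guess
the tuple and the set, and evaluate $\Q$ twice. Binary search over
$0 \leq k \leq |D|$ finds the least such $k$, or that there is none. This
determines $\max_{t' \in T} \rho_D(t')$ with $O(\log |D|)$ oracle calls. Take
$T = \{t\}$.

(b) Let $f \in \FPlog$ be computed by a machine $M$ as in
Section~\ref{sec:oracle}. Given $x$, let $A = \{0,\ldots,N-1\}$, and map $x$ to
the pair $(D,S(v))$ with $D = D_{G_A}$. Since $w^* \in A$,
Proposition~\ref{pro:graph} and Lemma~\ref{lem:rep} give
\[
\frac{1}{\rho_D(S(v))} \ = \ \tau(G_A) \ = \ |V| - Nm - w^*.
\]
The numbers $|V|$, $N$ and $m$ are computable from $x$ in polynomial time. So we
recover $w^*$ from $x$ and the responsibility, and obtain $f(x)$ by simulating
run $w^*$.
\end{proof}

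\begin{theorem}\label{thm:mrc}\leavevmode
\begin{enumerate}[(a)]
\item For each fixed BCQ $\Q$, the problem $\MRCDP(\Q)$ is in $\Plog$.
\item $\MRCDP(\Q_0)$ is $\Plog$-complete, even on instances without exogenous
tuples.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given $D$ and $t \in D^n$, perform the binary search above for $T = \{t\}$
and for $T = D^n$. Accept iff the two responsibilities are equal and positive.

(b) Let $L \in \Plog$ be decided by a machine $M$ as in Section~\ref{sec:oracle}.
Given $x$, simulate all $N$ runs, and let $A$ be the set of those $w$ for which
run $w$ accepts. Then $x \in L$ iff $w^* \in A$. By Proposition~\ref{pro:graph},
this holds iff $v$ belongs to some minimum vertex cover of $G_A$. By
Lemma~\ref{lem:rep}, the latter holds iff $(D_{G_A},S(v)) \in \MRCDP(\Q_0)$.
\end{proof}

\begin{example} (ex.~\ref{ex:one} cont.) \ Here $|V| = 10$. With $A = \{0,1\}$,
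the responsibility of $S(v)$ is $\frac16$ for the unsatisfiable $\psi$, and
$\frac15$ for the satisfiable one. With $A = \{1\}$, the tuple $S(v)$ is a most
responsible cause only for the satisfiable one. \fin
\end{example}

\section{Discussion and Conclusions}\label{sec:disc}

\subsection{The highest responsibility}

Bertossi and Salimi also consider computing the highest responsibility in an
instance~\cite[Sec.~6]{BS}. The proof of Theorem~\ref{thm:resp} covers this
problem too. It is in $\FPlog$ for every BCQ, by taking $T = D^n$. It is hard for
$\Q_0$, because the tuple $S(v)$ in part (b) is a most responsible cause.

\subsection{The results on graphs}

The hardness results on graphs that earlier proofs take as input follow from
Proposition~\ref{pro:graph}. With $A$ the set of all runs, it shows that computing
$\tau(G)$ is $\FPlog$-hard. Passing to the complement graph gives Krentel's lower
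bound for clique size~\cite{Krentel}. With $A$ the set of accepting runs, it gives
the lower bound of~\cite{HSV} for membership in a minimum vertex cover.

\medskip
The proof is short because the reduction itself carries out the deterministic
work of the machine, once for each answer sequence. Neither the way a call
depends on earlier answers nor the acceptance condition has to be expressed by a
formula. The graph is left with the single task of selecting $w^*$, and taking a
maximum over the blocks does that.

\begin{thebibliography}{99}

\bibitem{BS}
Bertossi, L. and Salimi, B. From causes for database queries to repairs and
model-based diagnosis and back. \emph{Theory of Computing Systems},
61(1):191--232, 2017. arXiv:1507.00257.

\bibitem{CH}
Chockler, H. and Halpern, J.~Y. Responsibility and blame: a structural-model
approach. \emph{Journal of Artificial Intelligence Research}, 22:93--115, 2004.

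\bibitem{Cook}
Cook, S.~A. The complexity of theorem-proving procedures. \emph{Proc. STOC},
1971, pp.~151--158.

\bibitem{CPW}
Creignou, N., Pichler, R. and Woltran, S. Do hard SAT-related reasoning tasks
become easier in the Krom fragment? \emph{Logical Methods in Computer Science},
14(4), 2018. arXiv:1711.07786.

\bibitem{FGIM}
Freire, C., Gatterbauer, W., Immerman, N. and Meliou, A. New results for the
complexity of resilience for binary conjunctive queries with self-joins.
\emph{Proc. PODS}, 2020. Numbering as in arXiv:1907.01129.

\bibitem{deHaan}
de Haan, R. Hunting for tractable languages for judgment aggregation.
\emph{Proc. KR}, 2018. Numbering as in arXiv:1808.03043.

\bibitem{HP}
Halpern, J.~Y. and Pearl, J. Causes and explanations: a structural-model
approach. Part I: Causes. \emph{British Journal for the Philosophy of Science},
56(4):843--887, 2005.

\bibitem{HSV}
Hemaspaandra, E., Spakowski, H. and Vogel, J. The complexity of Kemeny elections.
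\emph{Theoretical Computer Science}, 349(3):382--391, 2005.

\bibitem{Karp}
Karp, R.~M. Reducibility among combinatorial problems. In \emph{Complexity of
Computer Computations}, Plenum Press, 1972, pp.~85--103.

\bibitem{Krentel}
Krentel, M.~W. The complexity of optimization problems. \emph{Journal of Computer
and System Sciences}, 36(3):490--509, 1988.

\bibitem{LB}
Lopatenko, A. and Bertossi, L. Complexity of consistent query answering in
databases under cardinality-based and incremental repair semantics.
\emph{Proc. ICDT}, 2007. Numbering as in the extended version, arXiv:1605.07159.

\bibitem{MGMS}
Meliou, A., Gatterbauer, W., Moore, K.~F. and Suciu, D. The complexity of
causality and responsibility for query answers and non-answers.
\emph{Proc. VLDB Endowment}, 4(1):34--45, 2010.

\bibitem{Wagner}
Wagner, K.~W. More complicated questions about maxima and minima, and some
closures of NP. \emph{Theoretical Computer Science}, 51:53--80, 1987.

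\end{thebibliography}

\end{document}
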